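# Asymptotically Sharp Gaps Between Direct and Quadrified RLT Relaxations of Polynomial Programs over Nonnegative Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek proved that, on a nonnegative box, the Reformulation-Linearization Technique (RLT) applied directly to a polynomial program of degree $\delta$ is at least as tight as RLT applied jointly to all of Shor's quadratic reformulations. We determine the worst-case size of this advantage. Fix $\rho<1$ and consider box-constrained problems, in any number of variables, whose bounds satisfy $0\le\ell\le\rho u$. The largest difference between the two lower bounds, divided by the width of the direct RLT enclosure of the objective, is $(1/8+o(1))\kappa^\delta$ as $\delta\to\infty$, where $\kappa=(3+\rho)/(1-\rho)$. Admitting every monomial as an auxiliary variable divides this gap, asymptotically, by an explicit multiple of $\sqrt\delta$. Imposing every quadratic inequality valid on the box of the auxiliary variables still leaves a gap of order $\kappa^\delta/\delta$. For $\ell=0$ and RLT products of order $2\le k<\delta$ in the auxiliary variables, the gap $\Gamma$ satisfies $\ln(1+2\Gamma)=\Theta((\delta-k)^2/\delta)$. We also strengthen the dominance itself: on any nonnegative box, the sparse $J$-set form of the direct relaxation dominates the pairwise-product relaxation with no limit on degree.

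**Key words:** Polynomial programming, reformulation-linearization technique, quadrification, McCormick inequalities, worst-case analysis.

## 1. Introduction

This paper measures how much of a lower bound can be lost when a polynomial program is made quadratic before it is relaxed. The problems under study have the form

$$\textbf{PP}:\quad \text{Minimize}\{\phi_0(x):x\in Z\cap\Omega\},$$

where $Z$ is given by finitely many polynomial constraints $\phi_r(x)\ge\beta_r$ or $\phi_r(x)=\beta_r$, and $\Omega=[\ell,u]\subset\mathbb R^n$ with $0\le\ell_j<u_j<\infty$. Fixed variables are assumed to have been eliminated (see [2] for why this matters). Let $\delta\ge2$ be the largest degree in PP. For $a\in\mathbb Z_+^n$, write $x^a=\prod_jx_j^{a_j}$ and $|a|=\sum_ja_j$, with $0^0=1$.

The RLT of Sherali and Tuncbilek [16] replaces each monomial $x^a$ by a variable $m(a)$. We regard an assignment of values to these variables as a *linearization*, that is, a linear functional $L$ on $\mathbb R[x]$ with $L(1)=1$ and $L(x^a)=m(a)$. For a set $Q$ of linearizations, let $\nu[Q]$ be the infimum of $L(\phi_0)$ over those $L\in Q$ that satisfy the linearized constraints of $Z$.

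Put $t_j=(x_j-\ell_j)/(u_j-\ell_j)$. A *bound-factor product of type* $b\in\{0,\dots,\delta\}$ is a polynomial

$$B=t^a(1-t)^c,\qquad |a|=\delta-b,\quad |c|=b. \tag{1}$$

Let $P$ be the set of linearizations that are nonnegative on all these products. The direct RLT relaxation LP(PP) has the value $\nu[P]$.

Alternatively, one may first *quadrify* PP by introducing monomials as auxiliary variables, following Shor [18]. Sherali and Tuncbilek [17, Theorem 1] showed that LP(PP) is at least as tight as the RLT relaxation built from all such quadrifications together. If the latter is allowed products of degree above $\delta$, their result requires the order of LP(PP) to be raised accordingly. They observed large differences on test problems, but gave no estimate of them.

Later comparisons have also been qualitative. Dalkiran and Sherali [6] introduced the $J$-set relaxation, which keeps only the products (1), or their lower-degree analogues, that belong to monomials of PP. Dalkiran and Ghalami [5] studied three quadrification schemes, and proved that LP(PP) dominates all three and that the $J$-set relaxation dominates two. González-Rodríguez and Naoum-Sawaya [9] added further comparisons and a new scheme. For multilinear problems on the unit box, Khajavirad [11] and Schutte and Walter [15] related recursive McCormick relaxations to the extended flower relaxation. Quantitative results are known for other comparisons, such as McCormick relaxations against convex hulls [4, 12], and termwise convexification against the true optimum [1]. To our knowledge, the worst-case difference between the two bounds of [17] has not been determined.

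Section 2 defines the quadrified relaxations and their gaps. Section 3 proves dominance with a smaller relaxation on the direct side and no degree limit on the quadrified side. Section 4 contains the main results, which give the asymptotic gap, with its leading constant, for the relaxation of [17] and for its unrestricted version. Section 5 shows how much of the gap survives semidefinite and other quadratic cuts, and higher-order RLT products. Section 6 compares the outcomes.

## 2. Relaxations of Quadrified Polynomial Programs

Quadrification introduces a variable $R_a\in[\ell^a,u^a]$ for the monomial $x^a$. After linearization, products of these variables that represent the same monomial are identified. The bounds on $R_a$ therefore give the *compound factors*

$$x^a-\ell^a\quad\text{and}\quad u^a-x^a. \tag{2}$$

Let $S_j$ be the highest power of $x_j$ in PP, let $s_j=\lceil S_j/2\rceil$, and let $A=\{a\in\mathbb Z_+^n:a\le s,\ |a|\le\delta\}$. We study the following sets of linearizations.

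* $\bar Q$: $L$ is nonnegative on the compound factors of each $a\in A$, and on each product of a compound factor of $a\in A$ with one of $c\in A$ for which $|a|+|c|\le\delta$. This is the relaxation LP($\overline{QPP}$) of [17].
* $Q_k$, for $k\ge2$: $L$ is nonnegative on every product of at most $k$ compound factors, with no restriction on the exponents.
* $H$: $L(q(x^{a^1},\dots,x^{a^N}))\ge0$ for every finite list of exponents and every polynomial $q$ of degree at most two that is nonnegative on $\prod_i[\ell^{a^i},u^{a^i}]$.

Both $H$ and $Q_k$ are contained in $Q_2$, and $Q_2\subseteq\bar Q$. The constraints of $H$ include Shor's semidefinite constraints and all triangle inequalities in the auxiliary variables. The theorem of [17] reads $\nu[P]\ge\nu[\bar Q]$.

A difference of bounds needs a scale. For $\phi$ of degree at most $\delta$, we use the width of the interval in which the direct relaxation encloses $\phi$:

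$$w(\phi)=\max_{L\in P}L(\phi)-\min_{L\in P}L(\phi).$$

This is finite, since the products (1) span these polynomials and $0\le L(B)\le1$ on $P$. It is positive unless $\phi$ is constant. For $0\le\rho<1$, define the *gap* of $Q$ by

$$\Gamma_Q(\delta,\rho)=\sup\frac{\nu[P]-\nu[Q]}{w(\phi_0)}. \tag{3}$$

The supremum is over all $n$, all boxes with $0\le\ell\le\rho u$, and all objectives of degree $\delta$, with $Z=\mathbb R^n$.

REMARK 1. Every upper bound $U$ on a gap is proved below in the form

$$L(\phi)\ge\min_{L'\in P}L'(\phi)-U\,w(\phi)\quad\text{for all }L\in Q, \tag{4}$$

where $\phi$ is any polynomial of degree at most $\delta$ (and, for $\bar Q$, of degree at most $2s_j$ in each $x_j$). The upper bounds therefore extend to constrained problems. If LP(PP) is feasible, let $\phi$ be the Lagrangian formed with its optimal multipliers for the constraints of $Z$. Then $\min_{L'\in P}L'(\phi)=\nu[P]$, and $L(\phi_0)\ge L(\phi)$ whenever $L$ satisfies those constraints. Hence $\nu[P]-\nu[Q]\le U\,w(\phi)$. ∎

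## 3. Dominance Without a Degree Restriction

Let $P_J$ be the set of linearizations with $L(t^a(1-t)^c)\ge0$ whenever $x^{a+c}$ is a single variable or a monomial occurring in PP. This is the $J$-set relaxation of [6]. To compare it with $Q_2$, we first show that moving the box toward the origin tightens each quadrified relaxation. We then describe $Q_2$ on the unit box, and extend a solution of $P_J$ to all monomials.

PROPOSITION 1. *Suppose that the substitution $x_j=\alpha_j+\lambda_jx'_j$, with $\alpha_j\ge0$ and $\lambda_j>0$, maps a nonnegative box $\Omega'$ onto $\Omega$. Identify $\mathbb R[x]$ with $\mathbb R[x']$. Then both boxes give the same set $P$, and $Q(\Omega')\subseteq Q(\Omega)$ for $Q=\bar Q,\ Q_k,\ H$.*

*Proof.* The substitution does not change $t$, $\delta$ or $s$. Expand $x^a=\sum_{c\le a}\gamma_{ac}(x')^c$, where $\gamma_{ac}\ge0$. Evaluating at the corners $\ell'$ and $u'$ of $\Omega'$ and subtracting gives

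$$x^a-\ell^a=\sum_{c\le a}\gamma_{ac}\big((x')^c-(\ell')^c\big),\qquad u^a-x^a=\sum_{c\le a}\gamma_{ac}\big((u')^c-(x')^c\big).$$

Since $A$ is closed downward, this proves the inclusion for $\bar Q$ and $Q_k$. For $H$, the affine map $R_a=\sum_c\gamma_{ac}R'_c$ sends the box of auxiliary variables for $\Omega'$ into that for $\Omega$. It therefore pulls valid quadratic inequalities back to valid quadratic inequalities. ∎

If $\ell\le\rho u$, the map $x_j\mapsto\rho+(1-\rho)t_j$ takes $\Omega$ onto $[\rho,1]^n$, and its constant term $(\rho u_j-\ell_j)/(u_j-\ell_j)$ is nonnegative. Thus it suffices to consider $\Omega=[\rho,1]^n$ in (3) and (4).

PROPOSITION 2. *Let $\Omega=[\rho,1]^n$ and $g=1-m$. If $L$ is nonnegative on the compound factors of $a$, on those of $c$, and on their four products, then*

$$0\le g(a)\le g(a+c)\le\min\{1,\ g(a)+g(c)\}. \tag{5}$$

*Conversely, if $\rho=0$ and (5) holds for all $a$ and $c$, then $L\in Q_2$.*

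*Proof.* The inequalities (5) say that $L$ is nonnegative on

$$1-x^a,\qquad x^a(1-x^c),\qquad x^ax^c,\qquad (1-x^a)(1-x^c). \tag{6}$$

They hold because each monomial is a compound factor plus a nonnegative constant. When $\rho=0$, the polynomials (6) include all those that define $Q_2$. ∎

THEOREM 1. *For every problem PP on a nonnegative box,*

$$\nu[P]\ \ge\ \nu[P_J]\ \ge\ \nu[Q_2]\ \ge\ \nu[\bar Q].$$

*Proof.* Multiplying repeatedly by $t_j+(1-t_j)=1$ shows that $P\subseteq P_J$. Only the middle inequality remains.

Let $D$ be the set of exponents of the divisors of the variables and of the monomials of PP. Every $\phi_r$, including $\phi_0$, lies in the span of $\{t^a:a\in D\}$. Let $L\in P_J$. The same multiplication shows that $L(t^a(1-t)^c)\ge0$ whenever $a+c\in D$.

By telescoping, $1-t^c$ is a sum of terms $t^{c'}(1-t_j)$ with $c'+e_j\le c$, where $e_j$ is the $j$th unit vector. So $L$ is nonnegative on the polynomials (6), written in $t$, whenever $a+c\in D$. In other words, $g(a)=1-L(t^a)$ satisfies (5) whenever $a+c\in D$.

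For arbitrary $a\in\mathbb Z_+^n$, define

$$G(a)=\min\Big\{1,\ \inf\Big\{\sum_ig(a^i):\ a^1,\dots,a^N\in D,\ \sum_ia^i\ge a\Big\}\Big\}.$$

This function is nondecreasing and subadditive, takes values in $[0,1]$, and vanishes at $0$. Hence it satisfies (5) for all $a$ and $c$.

We claim that $G=g$ on $D$. Clearly $G\le g$ there. If $a\in D$ and $a\le\sum_ia^i$, write $a=\sum_ic^i$ with $0\le c^i\le a^i$. All partial sums of the $c^i$ lie in $D$, so $g(a)\le\sum_ig(c^i)\le\sum_ig(a^i)$. This proves the claim.

Define $L'(t^a)=1-G(a)$ for all $a$. Then $L'$ agrees with $L$ on every $\phi_r$. By Proposition 2, it lies in $Q_2$ for the unit box in the variables $t$. By Proposition 1, it lies in $Q_2$ for $\Omega$. ∎

For multilinear problems on the unit box, this extension argument amounts to the projection property of flower relaxations [15, Lemma 3]. Theorem 1 allows repeated indices and any nonnegative box. It shows that the increase in the order of LP(PP) in [17, Remark 1] is unnecessary.

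REMARK 2. The assumption $\ell\ge0$ cannot be dropped. On $[-\varepsilon,1]^4$, with $0<\varepsilon\le1$, a product of two distinct variables has range $[-\varepsilon,1]$. The polynomial

$$\phi_0=(1-x_1x_2)(1-x_3x_4)+(x_1x_4+\varepsilon)(1-x_2x_3)$$

is quadratic, and pairwise products of these exact bounds certify $\phi_0\ge0$. Now set $L(t_j)=1/2$, $L(t_1t_4)=0$, and $L(t_it_j)=1/2$ for all other pairs, including $i=j$. Then $L\in P$ for $\delta=2$, but $L(\phi_0)=-\varepsilon(1+\varepsilon)^2/2<0$. ∎

## 4. The Gap for Pairwise Products

From now on, $\Omega=[\rho,1]^n$. In this section $\rho$ is fixed and $\delta\to\infty$, and all error terms are uniform in $n$. We first reduce the upper bounds to estimates for a single product (1), and express such a product as an alternating sum. We then construct matching instances.

PROPOSITION 3. *Suppose that a linearization $L$ satisfies $|L(B)|\le\gamma_b$ for every product $B$ of type $b$, $0\le b\le\delta$. Put $\Lambda=\sum_b\binom\delta b\gamma_b$. Then, for every $\phi$ of degree at most $\delta$,*

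$$L(\phi)\ge\min_{L'\in P}L'(\phi)-\tfrac12(\Lambda-1)\,w(\phi).$$

*Proof.* Let $C_1$ be the linear functional on univariate polynomials of degree at most $\delta$ that has the value $\gamma_b$ on the basis element $X^{\delta-b}(1-X)^b$. Define $C(\phi)$ by setting $t_1=\dots=t_n=X$ in $\phi$ and applying $C_1$. Then $C(B)=\gamma_b$ for every $B$ of type $b$, and $C(1)=\Lambda$.

Both $C+L$ and $C-L$ are nonnegative on all products (1). In particular $\Lambda\ge1$. By increasing the $\gamma_b$ slightly and passing to the limit, we may assume $\Lambda>1$. Then $(C\pm L)/(\Lambda\pm1)$, extended arbitrarily to higher degrees, belong to $P$. Therefore

$$2L(\phi)=(C+L)(\phi)-(C-L)(\phi)\ge(\Lambda+1)\min_{L'\in P}L'(\phi)-(\Lambda-1)\max_{L'\in P}L'(\phi),$$

which is the assertion. ∎

A product of type $b$ can be written as

$$B=(1-\rho)^{-\delta}\prod_{i=1}^{b}(1-\xi_i)\prod_{i=b+1}^{\delta}(\xi_i-\rho), \tag{7}$$

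where each $\xi_i$ is one of the variables, with repetitions allowed. Let $M(i,j)$ be the average of $L$ over the monomials obtained by choosing $i$ of the last $\delta-b$ positions and $j$ of the first $b$ positions. Let $I\sim\mathrm{Bin}(\delta-b,1/(1+\rho))$ and $J\sim\mathrm{Bin}(b,1/2)$ be independent. Expanding (7) gives

$$L(B)=(-1)^{\delta-b}N_b\,\mathbb E\big[(-1)^{I+J}M(I,J)\big],\qquad N_b=\frac{2^b(1+\rho)^{\delta-b}}{(1-\rho)^\delta}. \tag{8}$$

Define

$$\kappa=\frac{3+\rho}{1-\rho},\qquad p=\frac2{3+\rho},\qquad \sigma^2=\frac{1+3\rho}{2(1+\rho)(3+\rho)},\qquad v_*=\frac1{\sqrt{2\pi\sigma^2\delta}}.$$

Then $1/2<p\le2/3$, and

$$\binom\delta bN_b=\kappa^\delta\omega_b,\qquad\text{where }\ \omega_b=\binom\delta bp^b(1-p)^{\delta-b}. \tag{9}$$

Call $b$ *typical* if $|b-p\delta|\le\delta^{2/3}$. For large $\delta$, typical values lie in $[\delta/3,3\delta/4]$. By Hoeffding's inequality, the other values have total $\omega$-mass at most $2\exp(-2\delta^{1/3})$. Since $\sum_b(-1)^b\omega_b=(1-2p)^\delta$, the typical values of either parity have mass $1/2+o(1)$.

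For $b\ge1$, let $v_b$ be the probability mass function of $I+J'$, where $J'\sim\mathrm{Bin}(b-1,1/2)$ is independent of $I$. It is log-concave, hence unimodal, and its mean is

$$\mu(b)=\frac{\delta-b}{1+\rho}+\frac{b-1}2.$$

For typical $b$, its variance is $(\delta-b)\rho/(1+\rho)^2+(b-1)/4=(1+o(1))\sigma^2\delta$.

We use the local limit theorem for a sum of independent Bernoulli variables (see [14]). It states that, if the variance is $\varsigma^2$, the mass function differs from the normal density with the same mean and variance by $O(\varsigma^{-2})$, with an absolute constant. Thus, uniformly in typical $b$ and integer $k$,

$$v_b(k)=v_*\Big(\exp\Big(-\frac{(k-\mu(b))^2}{2\sigma^2\delta}\Big)+o(1)\Big). \tag{10}$$

The next estimate uses a special case of Efron's monotonicity theorem [7]. For $\rho=\eta=0$, it is a bound on the Möbius coefficients of a monotone set function, of the kind obtained by Grabisch and Miranda [10].

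PROPOSITION 4. *Let $b\ge2$, let $M$ be any real function on $\{0,\dots,\delta-b\}\times\{0,\dots,b\}$, and put $M_k=\mathbb E[M(I,J)\mid I+J=k]$. Then*

$$\mathbb E\big[(-1)^{I+J}M(I,J)\big]=\tfrac12\sum_k(-1)^kv_b(k)(M_k-M_{k+1}), \tag{11}$$

*where the sum is over the support of $v_b$. Suppose further that $M$ takes values in an interval of length $\alpha$, and that $M(i',j')\le M(i,j)+\eta$ whenever $i\le i'$ and $j\le j'$. Then (11) has absolute value at most $(\eta+\alpha\max_kv_b(k))/2$.*

*Proof.* The identity follows from $\Pr(I+J=k)=(v_b(k)+v_b(k-1))/2$.

The law of $J$ is log-concave. Hence the conditional law of $I$ given $I+J=k$ increases with $k$ in the likelihood ratio order, and so also stochastically. The same holds with $I$ and $J$ interchanged. Realize the conditional laws of $I$ by variables $I_k$, using their quantile functions and one uniform variable. The two stochastic orderings give $I_k\le I_{k+1}\le I_k+1$. Both coordinates of $(I_k,k-I_k)$ are thus nondecreasing in $k$, and so $M_k-M_{k+1}+\eta\ge0$.

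Since $b\ge2$, we have $\sum_k(-1)^kv_b(k)=0$. We may therefore add $\eta$ to each difference in (11). Twice the absolute value of (11) is then at most

$$\sum_kv_b(k)(M_k-M_{k+1}+\eta)=\eta+\sum_kM_k\big(v_b(k)-v_b(k-1)\big).$$

By unimodality, the positive increments of $v_b$ sum to $\max v_b$ and the negative ones to $-\max v_b$. The last sum is therefore at most $\alpha\max v_b$. ∎

PROPOSITION 5. *Inequality (4) holds with $U=(1/8+o(1))\kappa^\delta$ for $\bar Q$, and with $U=(1/8+o(1))v_*\kappa^\delta$ for $Q_2$.*

*Proof.* Let $L\in\bar Q$, and write $\wedge$ for the componentwise minimum. Values $m(c)$ with $c\not\le2s$ occur neither in the constraints of $\bar Q$ nor in $\phi$. We may thus assume that $m(c)=m(c\wedge2s)$ whenever $|c|\le\delta$.

By (5), $g=1-m$ is nondecreasing on $A$. If $c\le2s$ and $|c|\le\delta$, then $c'=c\wedge s$ and $c''=c-c'$ satisfy $c''\le c'\in A$. Applying (5) to this pair gives

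$$0\le g(c\wedge s)\le g(c)\le\min\{1,\,2g(c\wedge s)\}\le g(c\wedge s)+\tfrac12 .$$

By our convention, this holds for every $c$ with $|c|\le\delta$. For $c\le\tilde c$ with $|\tilde c|\le\delta$, we obtain

$$g(\tilde c)\ge g(\tilde c\wedge s)\ge g(c\wedge s)\ge g(c)-\tfrac12 .$$

Averaging over nested choices of positions shows that Proposition 4 applies to the function $M$ of (8) with $\alpha=1$ and $\eta=1/2$. By (10), $|L(B)|\le(1/4+o(1))N_b$ for typical $b$. For the other values we use $|L(B)|\le N_b$. By (9), Proposition 3 applies with $\Lambda=(1/4+o(1))\kappa^\delta$.

Now let $L\in Q_2$. Averaging (5) shows that $G=1-M$ takes values in $[0,1]$ and is nondecreasing and subadditive on its grid. Let $b$ be typical, and put $i_0=\lceil(\delta-b)/2\rceil$, $j_0=\lceil b/3\rceil$ and $G_0=G(i_0,j_0)$.

Since $1/(1+\rho)>1/2$, the event $\{I\ge i_0,\ j_0\le J\le2j_0\}$ fails with probability exponentially small in $\delta$. On this event $(I-i_0,J-j_0)\le(i_0,j_0)$, so

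$$G_0\le G(I,J)\le\min\{1,2G_0\}.$$

This interval has length at most $1/2$. Truncating $G$ to it preserves monotonicity, and changes the expectation in (8) by an exponentially small amount. Proposition 4, with $\alpha=1/2$ and $\eta=0$, now gives $|L(B)|\le(1/4+o(1))v_*N_b$. The atypical values have $\omega$-mass $o(v_*)$, so Proposition 3 applies with $\Lambda=(1/4+o(1))v_*\kappa^\delta$. ∎

For the lower bounds we need a supply of feasible solutions. Given $z:\mathbb Z_+^n\to[0,1/2]$, define a linearization by

$$m(a)=\rho^{|a|}+h(a),\qquad h(a)=(1-\rho^{|a|})\,z(a). \tag{12}$$

It is nonnegative on every single compound factor. Put $\theta=(1+\rho)/2$.

PROPOSITION 6. *Let $L$ be given by (12).*

*(a) $L$ is nonnegative on the four products of compound factors of nonzero exponents $a$ and $c$, provided that*

$$z(a+c)\le\min\{z(a),z(c)\}\quad\text{and}\quad h(a+c)\ge\rho^{|c|}h(a)+\rho^{|a|}h(c). \tag{13}$$

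*(b) Let $d$ be a positive integer with $\theta d\ge\rho(d+1)$. Suppose that $z(a)=1/2$ for $|a|\le d$, and that $\theta z(a)\le z(a+e_j)\le z(a)$ for all $a$ and $j$. Then $L\in Q_2$.*

*Proof.* (a) Put $\alpha=\rho^{|a|}$, $\gamma=\rho^{|c|}$ and $E=h(a+c)-\gamma h(a)-\alpha h(c)\ge0$. Direct expansion gives

$$\begin{aligned}
L\big((x^a-\alpha)(x^c-\gamma)\big)&=E,\\
L\big((x^a-\alpha)(1-x^c)\big)&=(1-\alpha)z(a)+\alpha(1-\gamma)z(c)-(1-\alpha\gamma)z(a+c),\\
L\big((1-x^a)(1-x^c)\big)&=(1-\alpha)(1-\gamma)\big(1-z(a)-z(c)\big)+E.
\end{aligned}$$

The second line is nonnegative because $(1-\alpha)+\alpha(1-\gamma)=1-\alpha\gamma$, and the third because $z\le1/2$. The fourth product is symmetric to the second.

(b) The first condition in (13) is immediate, and so is the second if $\rho=0$. For $\rho>0$ and $k\ge1$, put $f(k)=(\rho^{-k}-1)/k$. This is nondecreasing by convexity. For $k\ge d$, moreover,

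$$\frac{f(k+1)}{f(k)}\ge\frac{k}{(k+1)\rho}\ge\frac1\theta .$$

Hence $f(|a|)z(a)$ is nondecreasing over nonzero $a$. It follows that $\rho^{-|a|}h(a)=|a|\,f(|a|)\,z(a)$ is superadditive, which is the second condition in (13). ∎

Our basic test objective is univariate:

$$\psi=\tfrac12\big(1-(1-2t)^\delta\big)=\sum_{\delta-b\text{ odd}}\binom\delta bt^{\delta-b}(1-t)^b,\qquad 1-2t=\kappa(1-p-px). \tag{14}$$

Both $\psi$ and $1-\psi$ are nonnegative combinations of products (1), and $\psi$ vanishes at $t=0$. Thus $w(\psi)\le1$, and the direct bound $\nu[P]=0$ is exact.

THEOREM 2. *For fixed $\rho\in[0,1)$, as $\delta\to\infty$,*

$$\Gamma_{\bar Q}(\delta,\rho)=\Big(\frac18+o(1)\Big)\Big(\frac{3+\rho}{1-\rho}\Big)^{\delta}.$$

*This value is attained asymptotically by minimizing $\psi$ over $[\rho,1]$.*

*Proof.* Proposition 5 gives the upper bound. For the objective $\psi$ we have $s=\lceil\delta/2\rceil$. In (12), take $z(k)=1/2$, except that for odd $k>s$ we choose $z(k)$ so that

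$$h(k)=\min\{(1-\rho^k)/2,\ \rho^{k-s}\}.$$

Let $1\le a,c\le s$ and $k=a+c$. The first condition in (13) is clear. The right side of the second equals $(\rho^a+\rho^c-2\rho^k)/2$. This is at most $(1-\rho^k)/2$, because $(1-\rho^a)(1-\rho^c)\ge0$. When $k>s$, it is also at most $\rho^{k-s}$, because $a,c\ge k-s$. Hence $L\in\bar Q$.

By (14), $L((1-2t)^\delta)=\kappa^\delta\sum_k(-1)^k\omega_km(k)$. Since $p>1/2$, we have $k-s\to\infty$ uniformly over typical $k$. For these $k$, the value $m(k)$ is $1/2+o(1)$ if $k$ is even and $o(1)$ if $k$ is odd. The sum is therefore $1/4+o(1)$, and $L(\psi)=-(1/8+o(1))\kappa^\delta$. ∎

For example, let $\delta=10$ and $\rho=0$. The objective $\psi$ takes values in $[0,1]$, and its direct bound is exact. The solution above gives $\nu[\bar Q]\le-\frac14\big(\binom{10}72^7+\binom{10}92^9\big)=-5120$.

To attain the bound for $Q_2$, formulas (10) and (11) require $m$ to drop near the degree $\mu(b)$, which depends on $b$. We therefore treat different ranges of $b$ on different blocks of variables. The blocks overlap as in the polynomial designs of Nisan and Wigderson [13], and the ranges are selected by Fejér's interpolation polynomials [8].

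PROPOSITION 7. *Let $\delta$ be large, $n_0=\lfloor\delta/8\rfloor$ and $d=2n_0$. There are points $b_1,\dots,b_{n_0}\in[0,\delta]$ and polynomials $\chi_1,\dots,\chi_{n_0}$ of degree at most $d$, nonnegative on $[0,\delta]$, such that $\sum_i\chi_i=1$ and, uniformly in $b\in[\delta/3,3\delta/4]$,*

$$\sum_{i:\ |b-b_i|>\delta^{1/3}}\chi_i(b)=O(\delta^{-1/3}).$$

*Proof.* Let $y_i=\cos((2i-1)\pi/(2n_0))$ be the zeros of the Chebyshev polynomial $T_{n_0}$. The Hermite–Fejér polynomials

$$F_i(y)=\frac{(1-yy_i)\,T_{n_0}(y)^2}{n_0^2\,(y-y_i)^2}$$

have degree at most $2n_0-1$, are nonnegative on $[-1,1]$, and sum to one [8]. Put $\chi_i(b)=F_i(2b/\delta-1)$ and $b_i=\delta(1+y_i)/2$. Then $\chi_i(b)=O((b-b_i)^{-2})$ on $[0,\delta]$.

The points $b_i$ in $[\delta/8,7\delta/8]$ are at least one apart, so they contribute $O(\delta^{-1/3})$ to the sum. The others are at distance at least $\delta/8$ from $b$, and contribute $O(1/\delta)$. ∎

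THEOREM 3. *For fixed $\rho\in[0,1)$, as $\delta\to\infty$,*

$$\Gamma_{Q_2}(\delta,\rho)=\Big(\frac18+o(1)\Big)\sqrt{\frac{(1+\rho)(3+\rho)}{\pi(1+3\rho)\,\delta}}\ \Big(\frac{3+\rho}{1-\rho}\Big)^{\delta}.$$

*This value is attained asymptotically by multilinear objectives in at most $2\delta^2$ variables for which LP(PP) is exact.*

*Proof.* The right side is $(1/8+o(1))v_*\kappa^\delta$, so Proposition 5 gives the upper bound. For the lower bound, take $n_0$, $d$, $b_i$ and $\chi_i$ from Proposition 7.

**Step 1** (*Blocks*). Choose a prime $q$ with $\delta\le q\le2\delta$, and index the variables by $\{1,\dots,\delta\}\times\mathbb F_q$. For $i=1,\dots,n_0$, let $\mathcal V_i$ consist of the blocks

$$V=\{(j,f(j)):j=1,\dots,\delta\},$$

where $f$ ranges over the polynomials of degree $d$ over $\mathbb F_q$ with leading coefficient $i$. Blocks coming from distinct polynomials share at most $d$ indices. By interpolation, if $V$ is uniform in $\mathcal V_i$, the values of $f$ at any $d$ distinct points are independent and uniform. Hence, for any set $W$ of at most $d$ indices, $\Pr(W\subseteq V)$ does not depend on $i$.

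**Step 2** (*Objective*). For $T\subseteq V$, let $B_{V,T}=\prod_{j\in V\setminus T}t_j\prod_{j\in T}(1-t_j)$, a product of type $|T|$. Let $\mathcal B_i$ be the set of typical $b$ such that $\delta-b$ is odd and $|b-b_i|\le\delta^{1/3}$. Writing $\mathbb E_i$ for the average over $V\in\mathcal V_i$, define

$$\phi_0=\sum_{i=1}^{n_0}\mathbb E_i\sum_{T\subseteq V,\ |T|\in\mathcal B_i}\chi_i(|T|)\,B_{V,T}.$$

All sets $T$ in this sum have sizes of the same parity. The terms of top degree therefore do not cancel, and $\phi_0$ has degree $\delta$. It is nonnegative under every $L'\in P$ and vanishes at $t=(1,\dots,1)$, so $\nu[P]=0$ is exact.

Let $\Phi$ be the same sum without the restriction $|T|\in\mathcal B_i$. We claim that $\Phi=1$. For $0\le e\le d$,

$$\sum_{T\subseteq V}\binom{|T|}{e}B_{V,T}=\sum_{W\subseteq V,\ |W|=e}\ \prod_{j\in W}(1-t_j).$$

By Step 1, the average $\mathbb E_i$ of this polynomial does not depend on $i$. Each $\chi_i(b)$ is a linear combination of the $\binom be$ with $e\le d$, so every $\mathbb E_i$ in $\Phi$ may be replaced by $\mathbb E_1$. The claim follows from $\sum_i\chi_i=1$ and $\sum_TB_{V,T}=1$.

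Thus $1-\phi_0$ is also a nonnegative combination of products (1), and $w(\phi_0)\le1$.

**Step 3** (*Feasible solution*). Put $\tau_i=2\lfloor\mu(b_i)/2\rfloor$. Since $\mu(b_i)\ge(\delta-1)/2$ and $d\le\delta/4$, we have $\tau_i\ge d$ for large $\delta$. With $y^+=\max\{y,0\}$, define

$$\zeta_i(k)=\theta^{\lceil(k-\tau_i)^+/2\rceil}.$$

Let $k_V(a)$ be the number of indices $j\in V$ with $a_j>0$, and set

$$z(a)=\tfrac12\max\Big\{\theta^{(|a|-d)^+},\ \max_i\max_{V\in\mathcal V_i}\zeta_i(k_V(a))\,\theta^{|a|-k_V(a)}\Big\}.$$

Replacing $a$ by $a+e_j$ multiplies each entry of this maximum by $1$ or by $\theta$. Also, $z(a)=1/2$ for $|a|\le d$, and $\theta d\ge\rho(d+1)$ for large $\delta$. By Proposition 6(b), the linearization (12) lies in $Q_2$.

Let $a$ be the incidence vector of a subset of a block $V\in\mathcal V_i$. For any other block $V'$, we have $k_{V'}(a)\le\min\{d,|a|\}$. The entry of $V'$ is thus at most $\theta^{(|a|-d)^+}$, which is at most $\zeta_i(|a|)$. Hence $z(a)=\zeta_i(|a|)/2$, and

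$$\big|m(a)-\tfrac12\zeta_i(|a|)\big|\le\rho^{|a|}. \tag{15}$$

**Step 4** (*Evaluation*). The difference $\zeta_i(k)-\zeta_i(k+1)$ equals $(1-\theta)\theta^e$ at the even integers $k=\tau_i+2e$, $e\ge0$, and vanishes elsewhere. Let $V\in\mathcal V_i$ and $|T|=b\in\mathcal B_i$. We use (8), (11) and (15), together with $\mathbb E\rho^{I+J}\le\mathbb E\rho^J=\theta^b$. Since $\delta-b$ is odd, they give

$$L(B_{V,T})\le-N_b\Big(\frac14\sum_{e\ge0}(1-\theta)\theta^e\,v_b(\tau_i+2e)-\theta^b\Big).$$

For $e\le\delta^{1/3}$ we have $|\tau_i+2e-\mu(b)|=O(\delta^{1/3})$, so $v_b(\tau_i+2e)=(1+o(1))v_*$ by (10). The weights $(1-\theta)\theta^e$ of these terms sum to $1-o(1)$. Consequently $L(B_{V,T})\le-(1/4-o(1))v_*N_b$.

By (9) and Proposition 7,

$$L(\phi_0)\le-\Big(\frac14-o(1)\Big)v_*\kappa^\delta\sum_b\omega_b\sum_{i:\ b\in\mathcal B_i}\chi_i(b)=-\Big(\frac18-o(1)\Big)v_*\kappa^\delta .$$

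Together with Step 2, this is the required lower bound. ∎

The upper bound uses only constraints of degree at most $\delta$. Theorem 3 therefore also gives the gap of the enlarged relaxation discussed after Theorem 1 of [17], in which the restriction $a\le s$ is removed and the degree limit is kept.

## 5. The Gap under Quadratic Cuts and Higher-Order Products

We now consider two ways to strengthen the quadrified relaxation. The bounds in this section are not asymptotic. We begin with $H$.

PROPOSITION 8. *If $L\in H$, then $|L(B)|\le N_b/(b+1)$ for every product $B$ of type $b$.*

*Proof.* Every polynomial is affine in finitely many auxiliary variables, so $L$ is nonnegative on squares. Also $0\le m\le1$. A linear functional on $\mathbb R[x]$ that is nonnegative on squares and bounded on the monomials is integration against a positive measure on $[-1,1]^n$ [3, Theorem 4.2.8].

Write $B$ as in (7), and let $F=\prod_{i\le b}(1-\xi_i)$. On $[-1,1]^n$ we have $|B|\le2^{-b}N_bF$. It suffices to prove $(b+1)L(F)\le2^b$. This is clear for $b\le1$, since $m\ge0$.

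For $b\ge2$ and $i\le b$, put $F_i=(1-\xi_i)\prod_{j\le b,\,j\ne i}(1+\xi_j)$. The difference $F_i-F$ is $1-\xi_i$ times a polynomial with nonnegative coefficients, so $L(F_i)\ge L(F)$ by (5). The $2^b$ products $\prod_{j\le b}(1\pm\xi_j)$ are nonnegative on $[-1,1]^n$ and sum to $2^b$. The polynomials $F,F_1,\dots,F_b$ correspond to $b+1$ distinct sign patterns, and the bound follows. ∎

THEOREM 4. *For all $\delta\ge2$ and $\rho\in[0,1)$,*

$$\frac{(1-\rho)^2}{64}\cdot\frac{\kappa^\delta}{\delta}-1\ \le\ \Gamma_H(\delta,\rho)\ \le\ \frac{\kappa^\delta}{\delta}.$$

*Proof.* The upper bound follows from Propositions 3 and 8, because

$$\Lambda=\kappa^\delta\sum_b\frac{\omega_b}{b+1}\le\frac{\kappa^\delta}{(\delta+1)p}\le\frac{2\kappa^\delta}{\delta}.$$

For the lower bound, let $n=1$. Let the random variable $Y$ equal $\rho$ with probability $1/\delta$, and $1$ otherwise. Put $y=(\mathbb EY^2)^{1/2}$, so that $\max\{\rho,1-1/\delta\}\le y\le1$. Define

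$$R_a=y^a\ \ (a\text{ even}),\qquad R_a=y^{a-1}Y\ \ (a\text{ odd}),\qquad m(a)=\mathbb ER_a.$$

Then $R_a\in[\rho^a,1]$. Checking the parities of $a$ and $c$ gives $\mathbb E[R_aR_c]=m(a+c)$. Thus $L(q(x^{a^1},\dots,x^{a^N}))=\mathbb E\,q(R_{a^1},\dots,R_{a^N})$ for every $q$ of degree at most two, and $L\in H$.

On the other hand, $m(a)=(1-\varepsilon)y^a+\varepsilon(-y)^a$, where

$$\frac12\ge\varepsilon=\frac{y-\mathbb EY}{2y}=\frac{\operatorname{Var}Y}{2y(y+\mathbb EY)}\ge\frac{(1-\rho)^2}{8\delta}.$$

At $x=y$ we have $|1-2t|\le1$. At $x=-y$, (14) gives $1-2t\ge\kappa(1-1/\delta)$, and hence $(1-2t)^\delta\ge\kappa^\delta/4$. Therefore $L(\psi)\le1-\varepsilon\kappa^\delta/8$. Since $\nu[H]\le\nu[P]=0$ and $w(\psi)\le1$, the lower bound follows. ∎

We turn to $Q_k$ on the unit box. If $k\ge\delta$, then $Q_k\subseteq P$ and nothing is lost. One might hope that a much smaller order suffices, since the compound factors can have any degree. The upper bound on this gap comes from shrinking the variables toward zero.

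PROPOSITION 9. *Let $\Omega=[0,1]^n$, $2\le k<\delta$, $r=\delta-k+1$ and $L\in Q_k$. Suppose that $\lambda\in(0,1)$ satisfies $\Delta:=k-1-\lambda\delta\ge r$. Define $L_\lambda(\phi)=L(\phi(\lambda x))$. Then $L_\lambda\in P$, and every product (1) satisfies*

$$L(B)\ge-(r/\Delta)\,\lambda^{-r}L_\lambda(B).$$

*Proof.* Write $B=x^a\prod_{i\le b}(1-\xi_i)$, where $|a|=\delta-b$. Define a linear functional $\mathcal L$ on univariate polynomials of degree at most $b$ by letting $\mathcal L(X^e)$ be the average of $L(x^a\prod_{i\in W}\xi_i)$ over the $e$-subsets $W$ of $\{1,\dots,b\}$. Then

$$L(B)=\mathcal L\big((1-X)^b\big),\qquad L_\lambda(B)=\lambda^{\delta-b}\mathcal L\big((1-\lambda X)^b\big).$$

For $e+j\le b$, the value $\mathcal L(X^e(1-X)^j)$ is an average of values of $L$ on products of one monomial and $j$ factors $1-\xi_i$. It is therefore nonnegative if $j\le k-1$. Now expand

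$$(1-\lambda X)^b=\sum_{i=0}^b\binom bi(1-\lambda)^iX^i(1-X)^{b-i}. \tag{16}$$

If $b\le k-1$, then $L(B)$ and $L_\lambda(B)$ are both nonnegative, as required.

Otherwise, put $b'=b-k+1$, so that $1\le b'\le r$. The functional $\mathcal L$ is nonnegative on the terms of (16) with $i>b'$. The remaining terms sum to $(1-X)^{k-1}F(X)$, where $F$ has degree at most $b'$. Modulo $X^{b'+1}$,

$$F(X)\equiv\frac{(1-\lambda X)^b}{(1-X)^{k-1}}=\exp\Big(\sum_{j\ge1}\frac{k-1-b\lambda^j}{j}X^j\Big).$$

Each numerator $k-1-b\lambda^j$ is at least $\Delta>0$. Hence the coefficient of $X^e$ in $F$ is at least $\Delta^e/e!$ for $0\le e\le b'$.

Put $c_e=\mathcal L(X^e(1-X)^{k-1})\ge0$. Since $\delta-b\le r$,

$$L_\lambda(B)\ge\lambda^r\sum_{e=0}^{b'}\frac{\Delta^e}{e!}c_e\ge0 .$$

Finally, using $r\le\Delta$,

$$L(B)=\sum_{e=0}^{b'}(-1)^e\binom{b'}{e}c_e\ \ge\ -\sum_{e=1}^{b'}\frac{r^e}{e!}c_e\ \ge\ -\frac r\Delta\sum_{e=1}^{b'}\frac{\Delta^e}{e!}c_e .$$

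The last two displays give the assertion. ∎

THEOREM 5. *For boxes with $\ell=0$, and all $2\le k<\delta$,*

$$\frac{(\delta-k)^2}{2\delta}\ \le\ \ln\big(1+2\,\Gamma_{Q_k}(\delta,0)\big)\ \le\ \frac{18(\delta-k+1)^2}{\delta}.$$

*In particular, as $\delta\to\infty$, the gap stays bounded if and only if $\delta-k=O(\sqrt\delta)$, and tends to zero if and only if $\delta-k=o(\sqrt\delta)$.*

*Proof.* Write $\Gamma$ for the gap, and put $r=\delta-k+1$ and $y=r^2/\delta$.

If $r>\delta/4$, apply Proposition 3 with $\gamma_b=2^b$, which is valid by (8). It gives $1+2\Gamma\le3^\delta\le\exp(18y)$.

If $r\le\delta/4$, choose $\lambda$ with $1-\lambda=2r/\delta+1/(4r)\le3/4$. Then $\Delta=r+\delta/(4r)$, so $r/\Delta\le4y$. Also $-\ln\lambda\le2(1-\lambda)$, so $\lambda^{-r}\le\exp(4y+1/2)$. Hence

$$U:=(r/\Delta)\lambda^{-r}\le7y\exp(4y).$$

By Proposition 9, both $L_\lambda$ and $(L+UL_\lambda)/(1+U)$ belong to $P$. Therefore

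$$L(\phi)\ge(1+U)\min_{L'\in P}L'(\phi)-U\max_{L'\in P}L'(\phi),$$

which is (4). It follows that $1+2\Gamma\le(1+14y)\exp(4y)\le\exp(18y)$.

For the lower bound, let $n=1$, $e=\lceil r/2\rceil$ and $f=\lfloor r/2\rfloor\ge1$. Note that $e+k-1=\delta-f$. Writing $[x^e]$ for a power series coefficient, define

$$L(\phi)=\binom{\delta-f}{e}^{-1}[x^e]\frac{\phi(x)}{(1-x)^k}.$$

Its moments are a discrete form of the truncated powers that generate the multiply monotone functions [19]. We have $L(1)=1$. Each of $1$, $x^a$ and $1-x^a$, when divided by $1-x$, has nonnegative coefficients. Hence $L\in Q_k$.

Expand $(1-2x)^\delta=\sum_j\binom\delta j(-x)^j(1-x)^{\delta-j}$. Since $\delta-j-k=(e-j)+f-1$,

$$(-1)^e[x^e]\frac{(1-2x)^\delta}{(1-x)^k}=\sum_{j=0}^e\binom\delta j\binom{e-j+f-1}{e-j}\ge\sum_{j=0}^e\binom\delta j\binom f{e-j}=\binom{\delta+f}{e}.$$

Consequently,

$$\big|L((1-2x)^\delta)\big|\ge\frac{\binom{\delta+f}e}{\binom{\delta-f}e}\ge\Big(\frac{\delta+f}{\delta-f}\Big)^e\ge\exp\Big(\frac{2ef}\delta\Big)\ge\exp\Big(\frac{(\delta-k)^2}{2\delta}\Big).$$

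One of the objectives $\psi$ and $1-\psi$ has the value $\frac12\big(1-|L((1-2x)^\delta)|\big)$ under $L$. Both have a nonnegative direct bound and width at most one. Thus $1+2\Gamma\ge|L((1-2x)^\delta)|$. ∎

## 6. A Comparison of the Quadrified Relaxations

Table I collects the gaps for $\ell=0$, which covers the scaling used in the experiments of [17].

*Table I.* Worst-case gap (3) against LP(PP) for box-constrained problems with $\ell=0$.

| Relaxation | Constraints on the auxiliary variables | Gap |
|---|---|---|
| $\bar Q$ | pairwise products, as in [17] | $(1+o(1))\,3^\delta/8$ |
| $Q_2$ | all pairwise products | $(1+o(1))\sqrt{3/(\pi\delta)}\;3^\delta/8$ |
| $H$ | all quadratic inequalities valid on their box | $\Theta(3^\delta/\delta)$ |
| $Q_k$, $2\le k<\delta$ | all products of order at most $k$ | $\frac12\big(\exp\Theta((\delta-k)^2/\delta)-1\big)$ |

The position of the box matters. For fixed $\delta\ge3$, Theorem 4 shows that the gaps of $H$, $Q_2$ and $\bar Q$ grow without bound as $\rho\to1$. Translating the box to the origin before quadrifying never weakens these relaxations, by Proposition 1. It also limits their gaps to $(3^\delta-1)/2$, by Proposition 3 with $\gamma_b=2^b$.

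These results have two limits. First, Theorems 4 and 5 measure how far $H$ and $Q_k$ can fall behind LP(PP). They do not assert that LP(PP) dominates $H$, or $Q_k$ for $k\ge3$, on every instance. Second, the auxiliary variables are monomials throughout, as in [17, 18]. If bound-factor products of degree at most $\lceil\delta/2\rceil$ are used as auxiliary variables instead, their pairwise products reproduce (1), and nothing is lost.

## References

1. Adams, W., A. Gupte, and Y. Xu (2019), Error Bounds for Monomial Convexification in Polynomial Optimization, *Mathematical Programming* **175**, 355–393.
2. Barros-González, A., J. González-Díaz, B. González-Rodríguez, and I. Rodríguez-Acevedo (2026), A Note on the Convergence Guarantees of RLT-Based Algorithms for Polynomial Optimization, arXiv:2606.21483.
3. Berg, C., J.P.R. Christensen, and P. Ressel (1984), *Harmonic Analysis on Semigroups*, Springer-Verlag, New York.
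4. Boland, N., S.S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink (2017), Bounding the Gap Between the McCormick Relaxation and the Convex Hull for Bilinear Functions, *Mathematical Programming* **162**, 523–535.
5. Dalkiran, E. and L. Ghalami (2018), On Linear Programming Relaxations for Solving Polynomial Programming Problems, *Computers & Operations Research* **99**, 67–77.
6. Dalkiran, E. and H.D. Sherali (2013), Theoretical Filtering of RLT Bound-Factor Constraints for Solving Polynomial Programming Problems to Global Optimality, *Journal of Global Optimization* **57**, 1147–1172.
7. Efron, B. (1965), Increasing Properties of Pólya Frequency Functions, *Annals of Mathematical Statistics* **36**, 272–279.
8. Fejér, L. (1916), Über Interpolation, *Nachrichten von der Gesellschaft der Wissenschaften zu Göttingen, Mathematisch-Physikalische Klasse*, 66–91.
9. González-Rodríguez, B. and J. Naoum-Sawaya (2025), Degree Reduction Techniques for Polynomial Optimization Problems, *European Journal of Operational Research* **322**, 401–413.
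10. Grabisch, M. and P. Miranda (2015), Exact Bounds of the Möbius Inverse of Monotone Set Functions, *Discrete Applied Mathematics* **186**, 7–12.
11. Khajavirad, A. (2023), On the Strength of Recursive McCormick Relaxations for Binary Polynomial Optimization, *Operations Research Letters* **51**, 146–152.
12. Luedtke, J., M. Namazifar, and J. Linderoth (2012), Some Results on the Strength of Relaxations of Multilinear Functions, *Mathematical Programming* **136**, 325–351.
13. Nisan, N. and A. Wigderson (1994), Hardness vs Randomness, *Journal of Computer and System Sciences* **49**, 149–167.
14. Pitman, J. (1997), Probabilistic Bounds on the Coefficients of Polynomials with Only Real Zeros, *Journal of Combinatorial Theory, Series A* **77**, 279–303.
15. Schutte, E. and M. Walter (2023), Relaxation Strength for Multilinear Optimization: McCormick Strikes Back, arXiv:2311.08570.
16. Sherali, H.D. and C.H. Tuncbilek (1992), A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique, *Journal of Global Optimization* **2**, 101–112.
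17. Sherali, H.D. and C.H. Tuncbilek (1997), Comparison of Two Reformulation-Linearization Technique Based Linear Programming Relaxations for Polynomial Programming Problems, *Journal of Global Optimization* **10**, 381–390.
18. Shor, N.Z. (1990), Dual Quadratic Estimates in Polynomial and Boolean Programming, *Annals of Operations Research* **25**, 163–168.
19. Williamson, R.E. (1956), Multiply Monotone Functions and Their Laplace Transforms, *Duke Mathematical Journal* **23**, 189–207.
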